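# Sharp Anticorrelation Thresholds for Blended Score Estimation via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the self-normalized Tweedie and Target Score Identity (TSI) estimators of a diffusion score have negatively correlated errors. Duston and Bui-Thanh proved negative correlation for Gaussian targets, and for regular, locally log-concave targets at small diffusion times. They left general times open. For large reference sets we establish:

(i) negative correlation at every time and in every dimension for all strongly log-concave targets with condition number at most $17+12\sqrt2\approx33.97$, and the optimality of this constant;

(ii) for every larger condition number, including infinity, the exact time from which negative correlation is guaranteed;

(iii) for any locally $C^2$ target with finite second moment and Fisher information, a small-time expansion in which the Laplacian of the log density determines the sign.

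The required number of references does not depend on the diffusion time.

## 1. Introduction

| Symbol | Meaning |
|---|---|
| $p_0$, $s_0=\nabla\log p_0$ | target density on $\mathbb R^d$ and its score |
| $X_1,\dots,X_N$ | independent references drawn from $p_0$ |
| $(y,t)$ | query point and diffusion time |
| $z=e^ty$, $\beta=(e^{2t}-1)^{-1}$ | center and precision of the importance weight $w$ |
| $S[f]$ | self-normalized average of $f$ over the references |
| $\varepsilon_T,\varepsilon_C$ | centered Tweedie and TSI errors |
| $\rho_N=\mathbb E[\varepsilon_T\cdot\varepsilon_C]$ | their covariance |
| $\pi_j\propto w^jp_0$, $\mathbb E_j$, $\mu_j$ | tilted law ($j=1,2$), its expectation and its mean |
| $\mathrm{Var}$ of a vector | trace of its covariance matrix |

A diffusion sampler needs the score of a noised target. Given samples from the target and their clean scores, this score can be estimated by self-normalized importance sampling (SNIS), using either Tweedie's formula or the TSI [6]. Duston and Bui-Thanh [7] blend the two estimators. When the errors are negatively correlated, the best blend is a convex combination, and it has smaller variance than would be possible with uncorrelated errors of the same sizes.

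For non-Gaussian targets, the main theorem of [7] gives this sign only below a small time $t^*$. Its proof linearizes the target score, so it says nothing about the rest of the trajectory. We replace linearization by a transport argument and find the exact range in which curvature bounds guarantee the sign.

Our contributions are the following.

- First, in Theorem 3.2, we show that the small-time sign is the sign of $\Delta\log p_0(y)$ whenever this is nonzero. We need no log-concavity, third derivative bound or lower bound on the weights.
- Second, in Proposition 3.4, we prove a dimension-free inequality for the limiting covariance. Its constant is optimal at every time and for every pair of curvature bounds.
- Third, in our main result, Theorem 3.5, we deduce the exact critical time for negative correlation. It vanishes precisely when the condition number is at most $17+12\sqrt2$.
- Finally, in Section 4, we show that log-concavity alone does not suffice at any fixed time, even in dimension one.

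## 2. Relation to Prior Work

The closest result is the negative correlation theorem of [7, §3.4.2]. It assumes a lower bound on $-\nabla^2\log p_0$, a bounded third derivative, nonnegative curvature at the posterior mean, and weights bounded above and away from zero. It concludes that $\rho_N<0$ for small $t$ and large $N$. Theorem 3.2 replaces the curvature assumption by a trace condition and supplies a converse. Theorem 3.5 addresses the extension to arbitrary times that [7] leaves open.

Other work optimizes the blend. Kahouli et al. [12] derive a scalar control variate, and Young et al. [16] use scalar and matrix schedules. Duston and Bui-Thanh [8] identify the optimal state-dependent matrix gate and bound the error of estimating it. These optimal coefficients are defined through moments under the posterior $\pi_1$. With exact posterior samples, nonpositive correlation for log-concave targets follows at once from monotonicity of $-s_0$. The SNIS covariance involves both $\pi_1$ and $\pi_2$, and the gap between these laws causes the thresholds found here. To our knowledge, its sign has not previously been determined beyond the cases in [7].

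Our proofs draw on several known ideas. We use Caffarelli's contraction theorem [4, 5], the trace inequality behind McCann's displacement convexity [13], and a covariance bound that also follows from Fathi's bounded Stein kernels [9]. Our extremal targets couple one coordinate to the length of the remaining ones. Bizeul [2] and Gao, Ji and Liu [10] use this geometry for a different question, the growth of covariance under Gaussian tilts. The neighbor counting in Lemma A.1 is standard in kernel regression; see, for example, [1].

## 3. Theory: From Error Covariance to Sharp Thresholds

### 3.1 The Tweedie and TSI Estimators

Throughout, $s_0$ is defined $p_0$-almost everywhere and
$$\mathbb E_{p_0}\big[|X|^2+|s_0(X)|^2\big]<\infty. \tag{1}$$
The Ornstein–Uhlenbeck kernel $\mathcal N(y;e^{-t}x,(1-e^{-2t})I)$ is proportional, as a function of $x$, to $w(x)=e^{-\beta|x-z|^2/2}$. Put
$$\tilde w_i=\frac{w(X_i)}{\sum_jw(X_j)},\qquad S[f]=\sum_i\tilde w_if(X_i),\qquad \hat\mu=\sum_i\tilde w_iX_i .$$
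The estimators of [7] are
$$\hat s_{\rm TWD}=\frac{e^{-t}\hat\mu-y}{1-e^{-2t}},\qquad \hat s_{\rm TSI}=e^tS[s_0].$$
As there, $\varepsilon_T$ and $\varepsilon_C$ are their deviations from their means, and $\sigma_T^2,\sigma_C^2$ are their variances. Thus
$$\rho_N(y,t)=\frac{\operatorname{Tr}\operatorname{Cov}(\hat\mu,S[s_0])}{1-e^{-2t}}. \tag{2}$$

### 3.2 The Covariance for Large Reference Sets

Define
$$Q(y,t)=-\mathbb E_2\big[(X-\mu_1)\cdot(s_0(X)-\mathbb E_1s_0)\big],\qquad v=\mathbb E_2|X-\mu_2|^2 .$$
The next lemma is a uniform version of the usual SNIS delta method [15].

**Lemma 3.1 (Limiting covariance).** *Let $K\subset\mathbb R^d$ be compact and $t_0>0$. Uniformly in $y\in K$ and $t\ge t_0$,*
$$N(1-e^{-2t})\rho_N(y,t)=-\chi\,Q(y,t)+O(N^{-1/2}),\qquad \chi=\frac{\mathbb E_{p_0}w^2}{(\mathbb E_{p_0}w)^2}\ge1 .$$
*Moreover, $Q$ extends continuously to $K\times[t_0,\infty]$. If $p_0$ is positive and $C^1$ on $\mathbb R^d$, then $Q(y,\infty)=d$.*

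*Proof.* See Appendix A.1. ∎

If $p_0$ is positive and $C^1$, integration by parts gives $\mathbb E_js_0=j\beta(\mu_j-z)$ and $\operatorname{Tr}\operatorname{Cov}_{\pi_2}(X,s_0)=2\beta v-d$. Hence
$$Q=d-2\beta v+\beta(\mu_1-\mu_2)\cdot(2\mu_2-\mu_1-z). \tag{3}$$
In particular, $Q$ passes to the limit whenever the first two moments of $\pi_1$ and $\pi_2$ converge.

### 3.3 The Sign of the Correlation

#### 3.3.1 Small times and general targets

Set
$$\ell=\max\{\beta^{-1/2},N^{-1/d}\},\qquad \sigma^2=\frac1d\,\mathbb E\sum_i\tilde w_i^2|X_i-z|^2 .$$

**Theorem 3.2 (Laplacian criterion).** *Let $p_0$ be positive and $C^2$ near a compact set $K$, and write $H=\nabla^2\log p_0(y)$. Let $t\to0$ and $N\to\infty$ at arbitrary relative rates. Then, uniformly in $y\in K$, we have $\sigma^2\asymp\ell^{2-d}/N$ and*
$$\sigma_T^2=\frac{\sigma^2}{4t^2}\big(d+o(1)\big),\qquad \sigma_C^2=\sigma^2\big(\|H\|_F^2+o(1)\big),\qquad \rho_N=\frac{\sigma^2}{2t}\big(\operatorname{Tr}H+o(1)\big). \tag{4}$$
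*In particular, if $\Delta\log p_0$ does not vanish on $K$, there are $t^*>0$ and $N^*$ such that $\rho_N(y,t)$ has the sign of $\Delta\log p_0(y)$ for all $y\in K$, $0<t\le t^*$ and $N\ge N^*$.*

*Proof.* Write $s_0(x)=s_0(z)+H_z(x-z)+f(x)$, where $H_z=\nabla^2\log p_0(z)=H+o(1)$. Up to a deterministic vector, $S[s_0]=H_z\hat\mu+S[f]$.

Lemma A.3 gives the order of $\sigma^2$ and $\operatorname{Cov}(\hat\mu)=\sigma^2(I+o(1))$. By (1) and uniform continuity of the Hessian near $K$, Lemma A.2 applies to $f$, so $\operatorname{Var}S[f]=o(\sigma^2)$. The Cauchy–Schwarz inequality and $1-e^{-2t}\sim2t$ give (4). ∎

**Remark 3.3.** The posterior mean tends to $y$ as $t\to0$, so the curvature hypothesis of [7] gives $H\preceq0$. This implies $\operatorname{Tr}H<0$ unless $H=0$. Theorem 3.2 also allows $H$ to be indefinite. It does not decide the sign when $\operatorname{Tr}H=0$.

#### 3.3.2 Arbitrary times and strongly log-concave targets

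For $0<m<L\le\infty$, let $\mathcal P(m,L)$ consist of the densities $p_0=e^{-V}$, in any dimension, such that $V\in C^2(\mathbb R^d)$,
$$mI\preceq\nabla^2V\preceq LI,$$
and (1) holds. Condition (1) is automatic if $L<\infty$. Put
$$\kappa=\frac Lm,\qquad D=L-m,\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad A=m+\beta,\qquad B=m+2\beta .$$
When $L=\infty$, take $\theta=1$ and $1/\infty=0$. Define
$$M=\max\Big\{q(\alpha-1)-\frac{q^2}{D}\ :\ q\ge0,\ \alpha\ge1,\ A\alpha^2+q\alpha\le B\Big\}\ \ge 0. \tag{5}$$

**Proposition 3.4 (Sharp covariance inequality).** *For every $t>0$,*
$$\inf_{p_0\in\mathcal P(m,L),\ y}\ \frac{Q(y,t)}{v}=m-\theta M .$$
*The infimum is unchanged if we require $y=0$ and $V$ smooth with bounded third derivative. If $\theta M\le m$, then $Q(y,t)>0$ for every $p_0\in\mathcal P(m,L)$ and every $y$.*

*Proof.* Appendix A.3 proves the lower bound and strict positivity. Appendix A.4 constructs the matching targets. ∎

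The critical time is defined by
$$\alpha_u=1+\frac1{\theta u}+\frac u{\kappa-1},\qquad \tau(\kappa)=\sup_{u>0}\frac{(2-\alpha_u^2)_+}{\alpha_u^2+u\alpha_u-1},\qquad t_c=\frac12\log\Big(1+\frac{\tau(\kappa)}m\Big). \tag{6}$$
The function $\tau$ is nondecreasing and bounded. Numerically, $\tau(100)\approx0.049$ and $\tau(\infty)\approx0.0875$.

**Theorem 3.5 (Negative correlation on the optimal time range).** *Let $0<m<L\le\infty$.*

1. *For every $p_0\in\mathcal P(m,L)$ and compact $K$, there is $N^*$ such that*
$$\rho_N(y,t)<0\qquad\text{for all } y\in K,\ N\ge N^*,\text{ and all } t>0\text{ with } t\ge t_c .$$
2. *If $0<t<t_c$, some $p_0\in\mathcal P(m,L)$ has $\rho_N(0,t)>0$ for all large $N$. Its potential can be taken smooth with bounded third derivative.*
3. *We have $t_c=0$ if and only if $\kappa\le17+12\sqrt2$.*

*Proof.* For $q=mu>0$, the objective in (5) exceeds $m/\theta$ exactly when $\alpha>\alpha_u$. Hence $\theta M>m$ if and only if $A\alpha_u^2+mu\alpha_u<B$ for some $u>0$. This inequality rearranges to
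$$m(\alpha_u^2+u\alpha_u-1)<\beta(2-\alpha_u^2).$$
Therefore
$$\theta M>m\iff m(e^{2t}-1)<\tau(\kappa)\iff t<t_c .$$
Part 2 now follows from Proposition 3.4 and Lemma 3.1.

For part 1, take $t_0=t_c$ if $t_c>0$. If $t_c=0$, take $t_0=t^*$ from Theorem 3.2. Since $\Delta\log p_0\le-md$, that theorem covers $0<t\le t_0$. In both cases, Proposition 3.4 and Lemma 3.1 show that $Q$ is positive and continuous on the compact set $K\times[t_0,\infty]$. It is therefore bounded away from zero, and Lemma 3.1 gives a single $N^*$ for all $t\ge t_0$.

For part 3, note that
$$\inf_{u>0}\alpha_u=1+\frac2{\sqrt{\theta(\kappa-1)}}=1+\frac2{\sqrt\kappa-1}.$$
Thus $\tau(\kappa)=0$ exactly when this number is at least $\sqrt2$, that is, when $\sqrt\kappa\le3+2\sqrt2$. ∎

### 3.4 Consequences for Optimal Blending

By [7, §3.4.3], the blend $\lambda\hat s_{\rm TWD}+(1-\lambda)\hat s_{\rm TSI}$ has optimal weight and variance
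$$\lambda^*=\frac{\sigma_C^2-\rho_N}{\sigma_T^2+\sigma_C^2-2\rho_N},\qquad \sigma_*^2=\frac{\sigma_T^2\sigma_C^2-\rho_N^2}{\sigma_T^2+\sigma_C^2-2\rho_N}.$$
Throughout the range in part 1 of Theorem 3.5, it follows that $0<\lambda^*<1$ and $\sigma_*^2<(\sigma_T^{-2}+\sigma_C^{-2})^{-1}$. In the limit of Theorem 3.2, substituting (4) gives, for $H\ne0$,
$$\lambda^*=-\frac{2t}d\operatorname{Tr}H+o(t),\qquad \frac{\sigma_*^2}{\sigma_C^2}\longrightarrow1-\frac{(\operatorname{Tr}H)^2}{d\,\|H\|_F^2}.$$
The optimal small-time weight is therefore negative wherever $\Delta\log p_0>0$.

## 4. Results for Explicit Targets

### 4.1 A two-component Gaussian mixture

For $p_0=\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$, we have $H=-I+aa^\top\operatorname{sech}^2(a\cdot y)$. The curvature condition of [7] requires $|a|^2\operatorname{sech}^2(a\cdot y)\le1$. Theorem 3.2 locates the actual boundary at $d$: the small-time correlation is negative when this quantity is below $d$ and positive when it is above $d$. If $|a|^2\le12\sqrt2-16\approx0.97$, Theorem 3.5 gives negative correlation at all times.

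### 4.2 Positive correlation in dimension one

Fix any $t>0$ and let $y=0$. Take the strongly convex potential $V(x)=x+\epsilon(x^2/2+e^{cx})$, up to an additive constant. As $\epsilon\downarrow0$, the law $\pi_j$ tends to $\mathcal N(-1/(j\beta),1/(j\beta))$. Dominated convergence and Gaussian integration give
$$\lim_{\epsilon\downarrow0}\frac Q\epsilon=\frac1{2\beta}\Big[1+\frac1{2\beta}+c\,\Theta\,(1+c-\Theta)\Big],\qquad \Theta=e^{c(c-2)/(4\beta)} .$$
This is negative for large $c$. For such $c$ and small $\epsilon$, Lemma 3.1 gives $\rho_N(0,t)>0$ for all large $N$.

## 5. Discussion

The constant $17+12\sqrt2=(1+\sqrt2)^4$ has a geometric origin. SNIS errors are centered under $\pi_1$, while their fluctuations are governed by $\pi_2$. For small $t$, the first law is wider than the second by a factor close to $\sqrt2$. A convex potential with enough variation in curvature can convert this difference in width into a shift of the mean gradient that opposes the shift of the mean position. Proposition 3.4 computes the largest possible effect.

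Part 2 of Theorem 3.5 is consistent with Theorem 3.2 because its target depends on $t$. For that target, the large-$N$ correlation at the origin is negative at very small times, positive at $t$, and negative again from $t_c$ on.

The results have two limitations. As in [7], the reference set must be large: $N^*$ depends on the target and on $K$, and may grow quickly with $d$. Also, $t_c$ is optimal over all dimensions together. A smaller value may suffice in a fixed dimension or for typical queries.

## 6. Conclusion and Future Work

Curvature bounds guarantee negative correlation between the two score estimators exactly from the time $t_c$ in (6). For condition numbers up to $17+12\sqrt2$, this covers the whole diffusion. At small times, the Laplacian of the log density gives the sign without any convexity assumption. It remains open whether the same threshold holds for every $N$, and what the optimal threshold is in each fixed dimension.

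## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

The weight $w(x)=\exp\big(-|y-e^{-t}x|^2/(2-2e^{-2t})\big)$ lies in $(0,1]$ and is continuous in $(y,t)\in K\times[t_0,\infty]$. By dominated convergence and (1), $Q$ is continuous there and $W=w/\mathbb E_{p_0}w$ is uniformly bounded. At $t=\infty$ we have $W=1$, so $Q=-\operatorname{Tr}\operatorname{Cov}_{p_0}(X,s_0)$. For a positive $C^1$ density, this equals $d$ by integration by parts.

Let $f$ be either $f_1(x)=x-\mu_1$ or $f_2=s_0-\mathbb E_1s_0$. Then $\mathbb E_{p_0}[Wf]=0$, and $\mathbb E_{p_0}|f|^2$ is uniformly bounded. Let $\bar F$ and $\bar W$ be the sample means of $Wf$ and $W$. We have
$$S[f]-\bar F=(1-\bar W)S[f].$$

On $\{\bar W\ge1/2\}$, the norm of this difference is at most $2|\bar F||1-\bar W|$. Expand $\mathbb E[|\bar F|^2(1-\bar W)^2]$ as a fourfold sum. Terms in which some index occurs only once vanish, so the expectation is $O(N^{-2})$.

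On $\{\bar W<1/2\}$, the squared norm is at most $\sum_i|f(X_i)|^2$. By Hoeffding's inequality, this event contributes at most
$$N\,\mathbb E_{p_0}|f|^2\ \mathbb P\Big(\sum_{j\ge2}W(X_j)<N/2\Big)=O(Ne^{-cN}).$$

Thus $\|S[f]-\bar F\|_{L^2}=O(N^{-1})$, while $\|\bar F\|_{L^2}=O(N^{-1/2})$. It follows that
$$N\operatorname{Tr}\operatorname{Cov}(\hat\mu,S[s_0])=\mathbb E_{p_0}[W^2f_1\cdot f_2]+O(N^{-1/2})=-\chi Q+O(N^{-1/2}).$$
Now apply (2). ∎

### A.2 Auxiliary results for Theorem 3.2

Choose $r_0>0$ so that $p_0$ is positive and $C^2$ near the closed $2r_0$-neighborhood of $K$. Take $t$ small and $N$ large, so that $|z-y|\le r_0$ and $\ell\le r_0/2$. On the ball $|x-z|\le r_0$, the density is then bounded above and away from zero, and $s_0$ is bounded. Positive constants $c,C$ may change from line to line but do not depend on $y\in K$, $t$ or $N$.

Put $n=N\ell^d$ and $R_i=|X_i-z|$. Both $n$ and $\beta\ell^2$ are at least one, and at least one of them equals one.

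**Lemma A.1 (Decay of the normalized weights).** *Let $\bar w(x)=w(x)/\big(w(x)+\sum_{j\ge3}w(X_j)\big)$. Then*
$$\|\bar w(x)\|_{L^3}\le\frac Cn\,\psi(x),\qquad \psi(x)=\exp\big(-c\min\{|x-z|,r_0\}/\ell\big).$$

*Proof.* Let $r=|x-z|$, $\varrho=\max\{\ell,\min(r,r_0)/2\}$ and $u=\varrho/\ell\ge1$. The number of indices $j\ge3$ with $R_j\le\varrho$ is binomial with mean at least $cnu^d$. By Chernoff's bound, outside an event of probability at most $e^{-cnu}$,
$$\bar w(x)\le\frac Cn\,e^{-\beta(r^2-\varrho^2)/2}.$$

If $r\ge2\ell$, then $r\ge2\varrho$, and the exponential is at most $e^{-u}$. If $r<2\ell$, then $u=1$. In that case either $\beta\ell^2=1$ and the exponential is at most $e^{1/2}$, or $n=1$ and we use $\bar w\le1$. In every case, $\bar w(x)\le Ce^{-u}/n$ outside the exceptional event.

The exceptional event contributes at most $e^{-cnu/3}$ to the $L^3$ norm. Since $nu\ge(n+u)/2$, this is at most $Ce^{-cu/6}/n$. Finally, $u\ge\min(r,r_0)/(2\ell)$. ∎

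**Lemma A.2 (Bounding the remainder).** *Let $f$, which may depend on $(y,t)$, satisfy $\mathbb E_{p_0}|f|^2\le C$ and*
$$|f(x)|\le\epsilon(|x-z|)\,|x-z|\qquad\text{for }|x-z|\le r_0,$$
*where $\epsilon$ is a fixed bounded function with $\epsilon(r)\to0$ as $r\to0$. Then*
$$\operatorname{Var}S[f]+\mathbb E\sum_i\tilde w_i^2|f(X_i)|^2=o(\ell^2/n).$$

*Proof.* Let $S'$ be the self-normalized average with $X_1$ omitted. Then $S[f]-S'[f]=\tilde w_1(f(X_1)-S'[f])$. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}S[f]\le N\,\mathbb E|S[f]-S'[f]|^2$.

We have $\tilde w_1\le\bar w(X_1)$, and $\bar w(X_2)$ is the weight of $X_2$ in $S'$. Jensen's inequality and symmetry therefore bound the left side of the claim by
$$3N\,\mathbb E\big[\bar w(X_1)^2|f(X_1)|^2\big]+2N^2\,\mathbb E\big[\bar w(X_1)^2\bar w(X_2)|f(X_2)|^2\big].$$
Condition on $X_1,X_2$ and apply Hölder's inequality and Lemma A.1. Since $\psi\le1$ and $\mathbb E_{p_0}\psi\le C\ell^d$, the last display is at most $CNn^{-2}\,\mathbb E_{p_0}[\psi|f|^2]$. By dominated convergence,
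$$\mathbb E_{p_0}[\psi|f|^2]\le C\ell^{d+2}\int_{|u|\le r_0/\ell}e^{-c|u|}|u|^2\epsilon(\ell|u|)^2\,du+Ce^{-cr_0/\ell}=o(\ell^{d+2}).$$
The claim follows from $N\ell^d=n$. ∎

**Lemma A.3 (The dominant term).** *We have $\sigma^2\asymp\ell^2/n$ and $\operatorname{Cov}(\hat\mu)=\sigma^2(I+o(1))$.*

*Proof.* Lemma A.1 gives $\sigma^2\le CNn^{-2}\mathbb E[\psi(X_1)^2R_1^2]\le C\ell^2/n$.

For the lower bound, fix $X_1=x$ with $\ell/2\le|x-z|\le\ell$. If $\beta\ell^2=1$, let $\mathcal E$ be the whole sample space. Otherwise $n=1$, and we let $\mathcal E=\{R_j>\ell\text{ for all }j\ge2\}$, which has probability at least $(1-C/N)^{N-1}\ge c$. In both cases, on $\mathcal E$,
$$w(X_j)/w(x)\le e^{1/2}e^{-R_j^2/(2\ell^2)}\qquad(j\ge2).$$
Hence $\mathbb E[1/\tilde w_1\mid X_1=x,\mathcal E]\le Cn$, and Jensen's inequality gives $\mathbb E[\tilde w_1^2\mid X_1=x]\ge c/n^2$. Integrating over these $x$ yields $\sigma^2\ge cN\ell^{d+2}/n^2=c\ell^2/n$.

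Let $\nu(r)$ and $\Gamma(r)$ be the mean and covariance of $X_1-z$ given $R_1=r$. Given all the radii, the weights are fixed and the references are independent. Therefore
$$\operatorname{Cov}(\hat\mu)=\mathbb E\sum_i\tilde w_i^2\Gamma(R_i)+\operatorname{Cov}\Big(\sum_i\tilde w_i\nu(R_i)\Big).$$
For $r\le r_0$, the conditional law has density $1+O(r)$ relative to the uniform law on the sphere. Thus $|\nu(r)|\le Cr^2$ and $\|\Gamma(r)-r^2I/d\|_{op}\le Cr^3$. For all $r$, these two quantities are at most $r$ and $r^2$ respectively.

Apply Lemma A.2 to the radial functions $\nu(r)$ and $\|\Gamma(r)-r^2I/d\|_{op}^{1/2}$. This gives $\operatorname{Cov}(\hat\mu)=\sigma^2I+o(\ell^2/n)$. ∎

### A.3 Proof of the lower bound in Proposition 3.4

We use three classical results.

- **Contraction** [4, 5]. Let $e^{-F_1}$ and $e^{-F_2}$ be smooth probability densities on $\mathbb R^d$ with finite second moments, $\nabla^2F_1\preceq c_1I$ and $\nabla^2F_2\succeq c_2I\succ0$. The Brenier map from the first to the second is the gradient of a convex function and is $\sqrt{c_1/c_2}$-Lipschitz.
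- **Gaussian covariance identity** [11]. Let $Z,Z'$ be independent standard Gaussian vectors and $Z_u=uZ+\sqrt{1-u^2}\,Z'$. For Lipschitz maps $F,G:\mathbb R^d\to\mathbb R^d$,
$$\operatorname{Tr}\operatorname{Cov}(G(Z),F(Z))=\int_0^1\mathbb E\operatorname{Tr}\big[\nabla G(Z_u)^\top\nabla F(Z)\big]\,du .$$
- **Cocoercivity** [14, Theorem 2.1.5]. If $0\preceq\nabla^2U\preceq DI$, then
$$(\nabla U(x)-\nabla U(x'))\cdot(x-x')\ge|\nabla U(x)-\nabla U(x')|^2/D .$$

Write $V=\frac m2|x|^2+U$, so that $0\preceq\nabla^2U\preceq DI$. For independent $Y,Y'\sim\pi_2$, integration by parts gives
$$b:=d-Bv=\tfrac12\,\mathbb E\big[(Y-Y')\cdot(\nabla U(Y)-\nabla U(Y'))\big]\ge0 .$$
We will prove
$$Q\ge(m-\theta M)\,v+(\sqrt2-1)\,b. \tag{7}$$
This gives the lower bound. If $\theta M\le m$, it also gives $Q>0$ unless $b=0$. When $b=0$, the function $U$ is affine, and then $Q=m\,\mathbb E_2|X-\mu_1|^2>0$ directly.

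**Reduction to smooth potentials.** It suffices to prove (7) when $U$ is smooth with bounded Hessian. Indeed, take the Moreau envelope $\inf_{x'}\{U(x')+|x-x'|^2/(2\epsilon)\}$ and convolve it with a symmetric mollifier of radius $\epsilon$. The result is smooth, with Hessian between $0$ and $\min(D,1/\epsilon)I$. These functions converge pointwise to $U$ and, for $\epsilon\le1$, lie above a common affine function. The first two moments of the corresponding laws $\pi_j$ therefore converge. By (3), inequality (7) passes to the limit.

**The coupling.** Let $T$ be the Brenier map from $\pi_2$ to $\pi_1$. By contraction, $T$ and its inverse are Lipschitz. Hence $\nabla T$ is symmetric and positive definite almost everywhere. Take $Y_2\sim\pi_2$ and $Y_1=T(Y_2)$, and put
$$\xi_j=Y_j-\mu_j,\qquad k_j=\nabla U(Y_j)-\mathbb E_j\nabla U,\qquad g_1=A\xi_1+k_1,\qquad g_2=B\xi_2+k_2 .$$
Scores have mean zero, so $g_j=-\nabla\log\pi_j(Y_j)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm of random vectors. Then
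$$\langle\xi_j,g_j\rangle=d,\qquad \|\xi_2\|^2=v,\qquad \langle\xi_2,k_2\rangle=b .$$

**Lemma A.4 (Bounding the cross terms).** *Let $P=\langle\xi_1,g_2\rangle$ and $P'=\langle\xi_2,g_1\rangle$. For every $\alpha>0$,*
$$P'\ge\frac{2d}\alpha-\frac P{\alpha^2},\qquad P\ge B\langle\xi_1,\xi_2\rangle .$$

*Proof.* Integration by parts under $\pi_2$ and under $\pi_1$ gives
$$P=\mathbb E\operatorname{Tr}\nabla T(Y_2),\qquad P'=\mathbb E\operatorname{Tr}\big[\nabla T(Y_2)^{-1}\big].$$
The first claim follows by applying $1/x\ge2/\alpha-x/\alpha^2$ to each eigenvalue of $\nabla T$.

For the second, use contraction to write $Y_2=G(Z)$, with $Z$ standard Gaussian and $G$ a $B^{-1/2}$-Lipschitz map. Since $\nabla T\succeq0$, the Gaussian covariance identity gives
$$\langle\xi_1,\xi_2\rangle=\int_0^1\mathbb E\operatorname{Tr}\big[\nabla G(Z_u)^\top\nabla T(Y_2)\nabla G(Z)\big]\,du\le\frac1B\,\mathbb E\operatorname{Tr}\nabla T(Y_2)=\frac PB.\qquad∎$$

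**Lemma A.5 (Bounding the centered differences).** *Let $J=\langle k_1-k_2,\xi_1-\xi_2\rangle$. Then*
$$J-\|k_1-k_2\|^2/D\le Mv+(2-\sqrt2)\,b .$$

*Proof.* Put
$$\omega=\frac{\|\xi_1-\xi_2\|}{\sqrt v},\qquad \eta=\frac{\langle\xi_2,\xi_1-\xi_2\rangle}v,\qquad \alpha=\min\Big\{1+\omega,\sqrt{B/A}\Big\},\qquad q=\frac B\alpha-A\alpha .$$
Then $\eta\le\omega$, $1\le\alpha<\sqrt2$ and $q\ge0$. Since $k_1-k_2=g_1-g_2-A(\xi_1-\xi_2)+\beta\xi_2$,
$$J=2d-P-P'-A\omega^2v+\beta\eta v .$$
By Lemma A.4,
$$2d-P-P'\le2(1-\alpha^{-1})\,d-(1-\alpha^{-2})\,B(1+\eta)\,v .$$
Substituting $d=Bv+b$ and $\beta=B-A$ gives
$$J\le2(1-\alpha^{-1})\,b+v\Big[\frac q\alpha\,\eta+\frac B{\alpha^2}(\alpha-1)^2-A\omega^2\Big].$$
If $\alpha=1+\omega$, the bracket is at most $(q/\alpha)(\omega+\omega^2)=q\omega$. Otherwise $q=0$, and the bracket equals $A((\alpha-1)^2-\omega^2)\le0$. In both cases,
$$J\le(2-\sqrt2)\,b+q\omega v .$$

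If $J\le(2-\sqrt2)b$, the lemma follows from $M\ge0$. Otherwise $\omega>0$ and $J=(2-\sqrt2)b+q'\omega v$ for some $0<q'\le q$. In particular $q>0$, so $\alpha=1+\omega$. The Cauchy–Schwarz inequality gives $\|k_1-k_2\|\ge J/(\omega\sqrt v)\ge q'\sqrt v$. Hence
$$J-\frac{\|k_1-k_2\|^2}D\le(2-\sqrt2)\,b+v\Big(q'(\alpha-1)-\frac{q'^2}D\Big).$$
Since $A\alpha^2+q'\alpha\le B$, the pair $(q',\alpha)$ is feasible in (5), and the lemma follows. ∎

**Proof of (7).** Let $\delta=\mu_1-\mu_2$ and $\gamma=\mathbb E_1\nabla U-\mathbb E_2\nabla U$. The definition of $Q$ gives
$$Q=mv+b+m|\delta|^2+\gamma\cdot\delta .$$
Apply cocoercivity to $Y_1,Y_2$, take expectations, and separate the means from the centered parts. Together with Lemma A.5, this gives
$$\gamma\cdot\delta-\frac{|\gamma|^2}D\ \ge\ -J+\frac{\|k_1-k_2\|^2}D\ \ge\ -Mv-(2-\sqrt2)\,b .$$
By the definition of $\theta$,
$$m|\delta|^2+\gamma\cdot\delta-\theta\Big(\gamma\cdot\delta-\frac{|\gamma|^2}D\Big)=\Big|\sqrt m\,\delta+\frac\gamma{\sqrt L+\sqrt m}\Big|^2\ge0. \tag{8}$$
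Combining the last three displays with $0<\theta\le1$ proves (7). ∎

### A.4 Proof of sharpness in Proposition 3.4

We may assume $L<\infty$. The case $L=\infty$ then follows, because the classes $\mathcal P(m,L)$ increase with $L$ and $\theta M$ increases to its value at infinity.

**A planar potential.** We have $M>0$, as one sees by taking $1<\alpha<\sqrt{B/A}$ and $q>0$ small. A maximizer $(q,\alpha)$ in (5) therefore has $q>0$ and $\alpha-1>q/D$. It also satisfies $A\alpha^2+q\alpha=B$, since otherwise $\alpha$ could be increased.

Choose real numbers $\delta,\gamma$ with
$$\gamma=-\sqrt m(\sqrt L+\sqrt m)\,\delta,\qquad \gamma\delta-\gamma^2/D=-M .$$
This is possible because the first relation makes $\gamma\delta-\gamma^2/D$ a negative multiple of $\delta^2$. By (8) and the definition of $M$,
$$m\delta^2+\gamma\delta=-\theta M,\qquad \gamma\delta+q(\alpha-1)=(\gamma^2+q^2)/D. \tag{9}$$
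Define a convex set and a potential on $\mathbb R^2$ by
$$\mathcal C=\{(a,r):\gamma a+q(|r|-1)\le0\},\qquad \Phi=\tfrac D2\operatorname{dist}(\cdot,\mathcal C)^2 ,$$
and let $O_1=(\delta,\alpha)$ and $O_2=(0,1)$.

The point $O_2$ lies in $\mathcal C$. By (9), the point $O_1-(\gamma,q)/D$ lies on the boundary of $\mathcal C$, and its second coordinate exceeds one. The vector $(\gamma,q)$ is an outer normal there, so this point is the projection of $O_1$ onto $\mathcal C$. Hence
$$\nabla\Phi(O_1)=(\gamma,q),\qquad \nabla\Phi(O_2)=0. \tag{10}$$

**The target in dimension $d\ge3$.** Let $h^2=(d-2)/B$. For $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, write $a=x_1/h$ and $r=|x'|/h$. Put
$$\zeta=-\frac{A\delta+\gamma}\beta,\qquad z=(h\zeta,0),\qquad V(x)=\frac m2|x|^2+h^2\Phi(a,r)+2\beta h\zeta x_1+\text{const}.$$
By rotational symmetry, $h^2\Phi(a,r)$ is $D/2$ times the squared distance from $x$ to the convex set $\{\gamma x_1+q(|x'|-h)\le0\}$. It is therefore convex with $D$-Lipschitz gradient.

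Under $\pi_j$, the pair $(a,r)\in\mathbb R\times(0,\infty)$ has density proportional to $e^{-h^2F_j}$, where
$$F_j(a,r)=\frac{m+j\beta}2(a^2+r^2)+\Phi(a,r)+(2-j)\beta\zeta a-B\log r .$$
The last term comes from the Jacobian $r^{d-2}$. Each $F_j$ is $m$-strongly convex, and (10) gives
$$\nabla F_2(O_2)=0,\qquad \nabla F_1(O_1)=\big(A\delta+\gamma+\beta\zeta,\ A\alpha+q-B/\alpha\big)=0 .$$
The density vanishes at $r=0$, so strong convexity and integration by parts give
$$m\,\mathbb E_j|(a,r)-O_j|^2\le\mathbb E_j\big[((a,r)-O_j)\cdot\nabla F_j\big]=2/h^2 .$$
Thus $(a,r)\to O_j$ in mean square under $\pi_j$ as $d\to\infty$.

**The limit.** Let $(\Psi_a,\Psi_r)=(ma,mr)+\nabla\Phi(a,r)$. This is a Lipschitz map that does not depend on $d$. Under each $\pi_j$, the last $d-1$ coordinates of $X$ and of $\nabla V(X)$ have mean zero. Therefore, by (9) and (10),
$$\frac Q{h^2}=\mathbb E_2\big[(a-\mathbb E_1a)(\Psi_a-\mathbb E_1\Psi_a)\big]+\mathbb E_2[r\Psi_r]\ \longrightarrow\ \delta(m\delta+\gamma)+m=m-\theta M .$$
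Also $v/h^2=\operatorname{Var}_{\pi_2}(a)+\mathbb E_2r^2\to1$. Hence $Q/v\to m-\theta M$.

Finally, for each fixed $d$, convolve $V$ with a smooth, compactly supported mollifier and renormalize. The new density lies in $\mathcal P(m,L)$, and its potential is smooth with bounded third derivative. By (3) and dominated convergence, $Q/v$ changes by an arbitrarily small amount if the mollifier is narrow enough. Translating the target by $-z$ moves the query to $y=0$ without changing $Q$ or $v$. ∎
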